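# Exact Derandomization of the Shiryaev–Roberts–Pollak and Other Change-Point Detection Procedures in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the problem of detecting the onset of a drift in Brownian motion, we ask whether the performance of a randomized procedure can be reproduced exactly, at every change-point, without randomization. For the Shiryaev–Roberts–Pollak procedure we construct explicitly an ordinary stopping time with the same run-length distribution for every change-point and every actual post-change drift. For an arbitrary randomized procedure that does not stop at time zero, we show that some ordinary stopping time has the same false alarm distribution and the same average delay at every change-point. A counterexample shows that "average delay" cannot here be replaced by "delay distribution". It follows that the randomized and nonrandomized versions of Pollak's minimax problem have the same value at every false alarm level, and that a nonrandomized procedure attains it.

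## 1. Introduction, statement of the problem and significance

This paper concerns the role of randomization in the quickest detection of a drift in Brownian motion. The observed process obeys
$$
dX_t=\mu\mathbf 1_{\{t>\theta\}}\,dt+dB_t,\qquad X_0=0, \tag{1.1}
$$
where $B$ is standard Brownian motion, $\mu\ne0$ is known, and the change-point $\theta\in[0,\infty]$ is unknown. We take $X$ to be the coordinate process on the space $\Omega$ of continuous paths starting at zero. Its natural filtration is $(\mathcal F_t)$, and its law under (1.1) is $\mathbb P_\theta$.

A *procedure* is a map $\tau\colon\Omega\to[0,\infty]$ with $\{\tau<t\}\in\mathcal F_t$ for all $t$. A *randomized procedure* $\bar\tau(\omega,u)$ may also use an independent uniform variable $u\in[0,1]$, so that $\{\bar\tau<t\}\in\mathcal F_t\otimes\mathcal B[0,1]$. A bar over a measure or an expectation refers to $\Omega\times[0,1]$.

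Pollak's criterion [14] is
$$
C(\tau)\triangleq\sup_\theta C(\tau,\theta),\qquad C(\tau,\theta)\triangleq\mathbb E_\theta(\tau-\theta\mid\tau\ge\theta),
$$
the supremum being over the finite $\theta$ with $\mathbb P_\infty(\tau\ge\theta)>0$. For $T>0$, let $C(T)$ be the infimum of $C(\tau)$ over procedures whose average run length (ARL) to false alarm, $\mathbb E_\infty\tau$, equals $T$. Define $\overline C(\bar\tau,\theta)$, $\overline C(\bar\tau)$ and $\overline C(T)$ likewise for randomized procedures. The two minimization problems are known as Variant $(C)$ and Variant $(\overline C)$; see [4, 15]. Clearly $\overline C(T)\le C(T)$.

The second variant was introduced for the sake of one procedure. The Generalized Shiryaev–Roberts (GSR) procedure [12] with threshold $A$ and headstart $x\in[0,A)$ is
$$
\tau_A^{(x)}\triangleq\inf\{t:\psi_t^{(x)}\ge A\},\qquad d\psi_t^{(x)}=dt+\mu\psi_t^{(x)}dX_t,\quad\psi_0^{(x)}=x.
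$$
The Shiryaev–Roberts–Pollak (SRP) procedure $\bar\tau_A^*$ draws $x$ from the statistic's quasi-stationary distribution $Q_A$. This makes the time to false alarm exactly exponential, and it makes the procedure an *equalizer*: its conditional delay does not depend on $\theta$. Polunchenko [15], improving on Burnaev, Feinberg and Shiryaev [4], proved that its risk exceeds $\overline C(T)$ by $O(T^{-1/2})$ when its ARL is $T$.

Both [4] and [15] enlarge the probability space to accommodate $\bar\tau_A^*$, and [15] stresses that the two variants are different problems. We ask whether the enlargement is needed. *Is there a nonrandomized procedure whose performance is exactly that of the SRP procedure at every change-point? Is there one for every randomized procedure?*

The established way to avoid Pollak's randomization is to use a fixed headstart [12]. This changes the delay as a function of $\theta$, although it gives an equalizer in special discrete-time examples [17]. The recent exact treatment of the discrete-time problem by Tajer [20] is carried out in the randomized class. Randomization is known not to help for the generalized Bayesian risk, which is a single linear functional; see [15, Section 2].

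The general theory does not settle the question either. Dvoretzky, Wald and Wolfowitz [7] eliminate randomization for finitely many atomless distributions, and show that this can fail for infinitely many; see also [8]. Belomestny and Krätschmer [3] prove equality of randomized and nonrandomized values in certain robust stopping problems. Closest to our question, Beiglböck, Nutz and Stebegg [2, Proposition 3.9] use an initial segment of a Brownian path as the random device. Their replication is exact for rules that do not stop during that segment and for rewards that ignore its shape.

Neither condition holds here. The SRP procedure can stop arbitrarily early. Moreover, the likelihood ratios for the various $\theta$ together determine the entire path, so no segment can be ignored.

Our first result is that the SRP procedure can nevertheless be derandomized exactly. For a step function $b$ with finitely many jumps, let $\mathbb P^b$ be the law of $B_t+\int_0^tb(r)\,dr$.

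**Theorem 1.1.** *Let $Q$ be a distribution on $[0,A)$, for instance $Q_A$, and let $k\ge1$. There is an explicit nonrandomized procedure $\tau^\dagger$ that has the same distribution as the GSR procedure with an independent $Q$-distributed headstart, under every $\mathbb P^b$ for which $b$ has at most $k$ jumps.*

The case $k=1$ covers every change-point and every post-change drift, correctly specified or not. The case $k=2$ adds all transient changes. With $Q=Q_A$, the procedure $\tau^\dagger$ is a nonrandomized exact equalizer with an exponential time to false alarm, and it inherits the near-minimaxity proved in [15].

The main result assumes nothing about the structure of the procedure.

**Theorem 1.2.** *Let $\bar\tau$ be a randomized procedure with $\overline{\mathbb P}_\infty(\bar\tau=0)=0$, and let $\varepsilon>0$. There is a nonrandomized procedure $\tau$ such that:*

*(a) $\tau$ and $\bar\tau$ have the same distribution for every $\theta\in[\varepsilon,\infty]$;*

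*(b) for every $\theta$, each of the two distributions is at most $e^\varepsilon$ times the other;*

*(c) $\mathbb E_\theta\tau=\overline{\mathbb E}_\theta\bar\tau$ for every $\theta$, and $C(\tau,\theta)=\overline C(\bar\tau,\theta)$ whenever these are defined.*

**Corollary 1.3.** *For every $T>0$ we have $C(T)=\overline C(T)$, and this value is attained by a nonrandomized procedure.*

The hypothesis of Theorem 1.2 cannot be dropped, because a nonrandomized procedure stops at time zero with probability 0 or 1. The natural strengthening of each theorem is also false.

**Theorem 1.4.** *(a) No nonrandomized procedure has the same distribution as $\bar\tau_A^*$ under $\mathbb P^b$ for all step functions $b$.*

*(b) There is a randomized procedure with values in $[1,3]$, using one toss of a fair coin, such that no nonrandomized procedure has the same distribution for every $\theta\in[0,\infty]$.*

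## 2. Summary of the prior results used

The results we borrow fall into two groups. The first concerns the model and the GSR procedure. Put
$$
Y_t\triangleq\mu X_t-\mu^2t/2,\qquad L_{\theta,t}\triangleq\exp(Y_t-Y_{\theta\wedge t}).
$$
By Girsanov's theorem, all the measures $\mathbb P^b$ are equivalent on each $\mathcal F_t$, and there $d\mathbb P_\theta/d\mathbb P_\infty=L_{\theta,t}$. Since $\mathbb P_\theta=\mathbb P_\infty$ on $\mathcal F_\theta$,
$$
C(\tau,\theta)=\frac{\mathbb E_\theta\tau-\mathbb E_\infty(\tau\wedge\theta)}{\mathbb P_\infty(\tau\ge\theta)}. \tag{2.1}
$$

The GSR statistic equals $e^{Y_t}(x+G_t)$, where $G_t\triangleq\int_0^te^{-Y_r}dr$. Hence
$$
\tau_A^{(x)}=\inf\{t:M_t\le x\},\qquad M_t\triangleq\min_{r\le t}\big(Ae^{-Y_r}-G_r\big). \tag{2.2}
$$
Thus the single process $M$ determines the alarm time for every headstart. The distribution $Q_A$ has a density that is positive on $(0,A)$; see [16].

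The second group consists of general facts of probability theory.

**(F1)** The σ-field $\mathcal F_{0+}$ is trivial (Blumenthal's law). Every stopping time of the augmented Brownian filtration is predictable, and so agrees almost surely with one satisfying $\{\tau\le t\}\in\mathcal F_t$; see [6, IV.78] and [18, Chapter V]. By equivalence on each $\mathcal F_t$, procedures that agree $\mathbb P_\infty$-a.s. agree $\mathbb P^b$-a.s. Our results therefore do not depend on which of the usual definitions of a stopping time is adopted.

**(F2)** The densities $d\mathbb P^b/d\mathbb P_\infty$ on $\mathcal F_t$, as $b$ ranges over step functions, span a dense subspace of $L^2(\mathcal F_t,\mathbb P_\infty)$; see [18, Lemma V.3.1].

**(F3)** Every sequence of randomized procedures has a subsequence $\bar\tau_n$ and a randomized limit $\bar\tau$ with $\overline{\mathbb E}_\infty[Zf(\bar\tau_n)]\to\overline{\mathbb E}_\infty[Zf(\bar\tau)]$ for all $Z\in L^1(\mathbb P_\infty)$ and $f\in C[0,\infty]$. This is the Baxter–Chacon theorem [1].

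**(F4)** Among square-integrable real pairs $(Z_1,Z_2)$ with given marginals, $\mathbb E[Z_1Z_2]$ is maximized only by the comonotone joint law. This follows from Hoeffding's covariance identity [11, Lemma 2]. If $Z_1$ has a continuous distribution, then under that law $Z_2$ is a function of $Z_1$.

**(F5)** For a probability kernel $a\mapsto\kappa_a$ on a Polish space, there is a measurable $f$ such that $f(a,V)$ has law $\kappa_a$ when $V$ is uniform [9]. Also, if a Polish-valued $Z$ has atomless conditional laws given a statistic $S=S(Z)$, there is a uniform $V=V(Z)$, independent of $S$, such that $Z$ is almost surely a function of $(S,V)$. To obtain $V$, code $Z$ by a real number and apply its conditional distribution function.

## 3. Proof of exact derandomization of the SRP procedure

By (2.2), it suffices to manufacture from the data a headstart that has law $Q$ and is independent of $M$ under each admissible $\mathbb P^b$. This headstart cannot be known at time zero, but enough of it can be known whenever it is needed.

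We obtain random bits by comparing two exchangeable pieces of the path, following von Neumann [13]. We protect them against jumps of the drift by addition modulo 2, a standard device for sources with a few corrupted bits [5].

For $j\ge1$, let $t_j\triangleq2^{-j}$ and call $J_j\triangleq[t_j,2t_j]$ the $j$th *window*. Put $\rho_j^0\triangleq t_j$ and
$$
\rho_j^i\triangleq\inf\{t\ge\rho_j^{i-1}+t_j/4:\ Y_t=Y_{t_j}\},\qquad i=1,2.
$$
Call the pieces of $Y-Y_{t_j}$ over $[\rho_j^0,\rho_j^1]$ and $[\rho_j^1,\rho_j^2]$ the two *loops*. The window is *usable* if $\rho_j^2<2t_j$, the loops have different durations, and
$$
A\exp\Big(-\max_{J_j}Y\Big)-G_{2t_j}>M_{t_j}. \tag{3.1}
$$
The *bit* of a usable window is 1 if the first loop is the longer, and 0 otherwise. Let $\Sigma_j\colon\Omega\to\Omega$ interchange the loops when $J_j$ is usable, and be the identity otherwise.

**Lemma 3.1.** *(a) The map $\Sigma_j$ preserves $M$ and the set of usable windows. It flips the bit of $J_j$, if there is one, and no other bit.*

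*(b) If $b$ has no jump in the interior of $J_j$, then $\Sigma_j$ preserves $\mathbb P^b$.*

*(c) For every infinite $N\subset\mathbb N$ and every $b$, the window $J_j$ is usable for infinitely many $j\in N$, $\mathbb P^b$-almost surely.*

*Proof.* (a) Each loop ends at its first zero after running for time $t_j/4$. So the loops of the new path are the old ones in reverse order. The interchange preserves $\max_{J_j}Y$, and it preserves $Y_t$ and $G_t$ for $t$ outside the interior of $J_j$. Hence $J_j$ remains usable. By (3.1), $M$ is constant on $J_j$ for both paths, so the whole of $M$ is unchanged. The quantities defining the usability and the bit of any other window are then unchanged too.

(b) Let $\mathbb P^\circ$ correspond to the constant drift $\mu/2$. Under it, $Y/\mu$ is standard Brownian motion. By the strong Markov property, the path up to $t_j$, the two loops, and the increments after $\rho_j^2$ are independent, and the loops are identically distributed. Usability is invariant under the interchange, so $\Sigma_j$ preserves $\mathbb P^\circ$.

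For $t\ge1$, the density $d\mathbb P^b/d\mathbb P^\circ$ on $\mathcal F_t$ depends only on $Y_t$ and on the values of $Y$ at the jumps of $b$. It is therefore invariant under $\Sigma_j$, which proves (b).

(c) Let $E_j$ be the event that $\rho_j^2<2t_j$, the loops have different durations,
$$
\max_{[0,t_j]}Y\ge\sqrt{t_j},\qquad\text{and}\qquad\max_{J_j}Y\le0.
$$
By scaling, $\mathbb P^\circ(E_j)$ does not depend on $j$. It is also positive. Indeed, for large $c$, the first two conditions and $\max_{J_j}(Y-Y_{t_j})\le c$ hold together with positive probability. Independently, with positive probability, the third condition holds and $Y_{t_j}\le-c$.

The event that infinitely many $E_j$ with $j\in N$ occur thus has positive probability and lies in $\mathcal F_{0+}$. It has probability one under $\mathbb P^\circ$, and hence under $\mathbb P^b$. On $E_j$, the left side of (3.1) is at least $A-G_{2t_j}$, and the right side is at most $Ae^{-\sqrt{t_j}}$. Since $G_{2t_j}=O(t_j)$ along every path, $E_j$ implies usability once $j$ is large. ∎

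*Proof of Theorem 1.1.* Let $Q^{-1}(v)\triangleq\inf\{x\ge0:Q([0,x])\ge v\}$ and $p_n\triangleq n/(n+1)$. Define the deadlines
$$
D_n\triangleq\tau_A^{(Q^{-1}(p_n))},\qquad n\ge1.
$$
They are functions of $M$, and they are positive because $Q^{-1}(p_n)<A$.

Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$. For each $n$, list in increasing order those $j\in N_n$ for which $J_j$ is usable and $2t_j<D_n$. By Lemma 3.1(c), the list is almost surely infinite. Cut it into consecutive blocks of $k+1$ indices. Let $d_{n,i}$ be the sum modulo 2 of the bits in the $i$th block, or 0 if there is no such block. Then
$$
U_n\triangleq\sum_{i\ge1}2^{-i}d_{n,i}
$$
is known at time $D_n$.

Fix $b$ with at most $k$ jumps. We claim that under $\mathbb P^b$ the $U_n$ are independent, uniform, and jointly independent of $M$.

Let $\mathcal S$ be generated by $M$ and the set of usable windows. The blocks are disjoint and $\mathcal S$-measurable. Take a finite nonempty set $F$ of pairs $(n,i)$, and single out one of them. Its block contains a window with no jump of $b$ in its interior. Let $j^*$ be the least index of such a window.

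For $S\in\mathcal S$ and each possible value $j$ of $j^*$, the map $\Sigma_j$ preserves $\mathbb P^b$ and the event $S\cap\{j^*=j\}$. On that event it flips exactly one of the digits indexed by $F$. Summing over $j$ gives
$$
\mathbb E^b\Big[\mathbf 1_S\prod_{(n,i)\in F}(-1)^{d_{n,i}}\Big]=0.
$$
So, given $\mathcal S$, the digits are independent fair bits. This proves the claim.

Now set
$$
\Xi_n\triangleq p_nU_n\mathbf 1_{\{p_nU_n>p_{n-1}\}},\qquad x_n\triangleq Q^{-1}(\Xi_n),\qquad \tau^\dagger\triangleq\inf_n\tau_A^{(x_n)}.
$$
Since $\Xi_n\le p_n$, we have $\tau_A^{(x_n)}\ge D_n$, and $x_n$ is known at time $D_n$. Each $\tau_A^{(x_n)}$ is therefore a procedure, and so is $\tau^\dagger$.

Since $\mathbb P^b(\Xi_n\ne0)=1/n^2$, the maximum $\Xi\triangleq\max_n\Xi_n$ exists almost surely, and $\tau^\dagger=\tau_A^{(Q^{-1}(\Xi))}$. For $v\in[p_{n-1},p_n]$,
$$
\mathbb P^b(\Xi\le v)=\frac v{p_n}\prod_{m>n}\frac{p_{m-1}}{p_m}=v.
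$$
Thus $Q^{-1}(\Xi)$ has law $Q$ and is independent of $M$. By (2.2), the theorem follows. ∎

## 4. Proof of exact derandomization of an arbitrary procedure

A general procedure may depend on every detail of the path, so there may be no loops to spare. We instead wait a short time $s$ and replace the pair (observed segment, random number) by a fictitious pair computed from the observed segment alone. If the replacement preserves the pre-change law, it has no effect for $\theta\ge s$. The main task is to preserve the mean for all $\theta<s$ as well.

Fix $s\in(0,1]$. Let $W$ be the space of paths $w$ on $[0,s]$, with Wiener measure $P$. The reversed path $\beta_r\triangleq w_s-w_{s-r}$ is a Brownian motion, and
$$
\mathcal E_r\triangleq\exp(\mu\beta_r-\mu^2r/2)=L_{s-r,s}.
$$
For deterministic $h\in L^2[0,s]$, put $I_h\triangleq\int_0^sh\,d\mathcal E$. Writing $\|\cdot\|$ for the norm of $L^2(P)$, we have
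$$
\|I_h\|^2=\mu^2\int_0^sh(r)^2e^{\mu^2r}dr.
$$
The $I_h$ therefore form a closed subspace $\mathcal H$ of centered variables. It contains $L_{\theta,s}-1$ for every $\theta\le s$.

**Lemma 4.1.** *(a) There is $\eta\in(0,1)$, depending only on $\mu$, such that*
$$
\int|\ell-a|\,p\,dP\ge\sqrt\eta\,\|\ell\|
$$
*for all $\ell\in\mathcal H$, all $a\in\mathbb R$, and all Borel $p\colon W\to[0,1]$ with $\int p\,dP\ge1-\eta$.*

*(b) Every nonzero $\ell\in\mathcal H$ has a continuous distribution.*

*(c) For every $\ell\in\mathcal H$, the conditional law of $\beta$ given $(\beta_s,\ell)$ is almost surely atomless.*

*Proof.* (a) The Burkholder–Davis–Gundy and Minkowski inequalities give, with an absolute constant $c_0$,
$$
\|I_h\|_4^2\le c_0\mu^2\int_0^sh(r)^2e^{3\mu^2r}dr\le c_0e^{2\mu^2}\|I_h\|^2.
$$
Let $f=\ell-a$. Since $\|f\|^2=\|\ell\|^2+a^2$, we get $\|f\|_4\le c_1\|f\|$ with $c_1=c_1(\mu)\ge1$. Hölder's inequality $\|f\|^3\le\|f\|_1\|f\|_4^2$ then yields $\|f\|_1\ge c_1^{-2}\|f\|$. Also $\int|f|(1-p)\,dP\le\sqrt\eta\,\|f\|$. Taking $\eta=c_1^{-4}/4$ proves (a).

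For (b) and (c), we first show that $\ell=I_h$ is analytic along finite-dimensional sets of directions. Let $(e_i')$ be the cosine orthonormal basis of $L^2[0,s]$, and put $e_i(r)=\int_0^re_i'$. The variables $\xi_i=\int e_i'\,d\beta$ are independent standard normal. Fix $d$, and write $\beta=\beta^\perp+\xi\cdot e$, where $\xi\cdot e=\sum_{i\le d}\xi_ie_i$. The path $\beta^\perp$ is a function of $\xi_{d+1},\xi_{d+2},\dots$.

If $h$ is a step function, then $I_h$ is a finite linear combination of the $\mathcal E_r$. So $I_h(\beta+\zeta\cdot e)$ is defined for every path and is entire in $\zeta\in\mathbb C^d$. By Itô's formula it equals
$$
\mu\int_0^sh(r)\,e^{\mu\zeta\cdot e(r)}\,\mathcal E_r\,\big(d\beta_r+\zeta\cdot e'(r)\,dr\big).
$$
Its expected modulus is at most a constant times $\|h\|_{L^2}$, uniformly for $\zeta$ in a ball.

For general $h$, choose step functions $h_n$ with $\sum\|h_n-h\|_{L^2}<\infty$. By Fubini's theorem, the entire functions $\zeta\mapsto I_{h_n}(\beta+\zeta\cdot e)$ are almost surely Cauchy in $L^1$ of every ball. Hence they converge locally uniformly. Shifting $\zeta$ by $\xi$, we obtain a version
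$$
\ell=f(\beta^\perp;\xi_1,\dots,\xi_d)
$$
in which $f$ is Borel and is real analytic in its last $d$ arguments.

(b) A level set of an analytic function on $\mathbb R^d$ is null or is the whole space. So, up to a null set, $\{\ell=a\}$ depends only on $\xi_{d+1},\xi_{d+2},\dots$, for every $d$. By the zero–one law it has probability 0 or 1. The latter is impossible because $\ell$ has positive variance.

(c) Take $d=3$ and $S=(\beta_s,\ell)$. Let $D$ be the set of paths that are atoms of the conditional law given their own value of $S$. This is a Borel set, and it meets every level set of $S$ in a countable set.

For fixed $\beta^\perp$, the map $\xi\mapsto S$ is analytic from $\mathbb R^3$ to $\mathbb R^2$. Off a closed null set its rank is constant and at most 2. By the constant rank theorem, in suitable local coordinates it does not depend on the last coordinate. Fubini's theorem now shows that the corresponding section of $D$ is Lebesgue null. Hence $P(D)=0$. ∎

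The next lemma supplies a random number that is independent of a prescribed $\ell$ and of each likelihood ratio taken with it. Its halving step is a conditional form of the Romanovskii–Sudakov lemma [19], proved by the extreme-point argument used by Kingman and Robertson [10].

**Lemma 4.2.** *Let $\ell\in\mathcal H$, and let $\nu\ll P$ be a probability measure. There is a Borel $V\colon W\to[0,1]$ that, under $\nu$, is uniform and is independent of the pair $(\ell,\mathcal E_r)$ for each $r\in[0,s]$.*

*Proof.* Let $\beta^1,\beta^2$ be the increment paths of $\beta$ on the two halves of $[0,s]$. Then $\ell=\ell_1+\mathcal E_{s/2}\ell_2$, where $\ell_i$ is an integral of the same kind built from $\beta^i$. Put $S_i=(\beta^i_{s/2},\ell_i)$ and $S=(S_1,S_2)$.

By Lemma 4.1(c) and (F5), we may identify $\beta^i$ with $(S_i,V_i)$, where $V_i$ is uniform and independent of $S_i$. Thus $S,V_1,V_2$ are independent under $P$ and serve as coordinates on $W$. Let $\mathcal A_i=\sigma(S,V_i)$. The pair $(\ell,\mathcal E_r)$ is $\mathcal A_1$-measurable for $r\le s/2$ and $\mathcal A_2$-measurable for $r\ge s/2$.

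We claim that for every integrable $p\ge0$ there is a set $E$ with
$$
\mathbb E_P[p\mathbf 1_E\mid\mathcal A_i]=\tfrac12\,\mathbb E_P[p\mid\mathcal A_i],\qquad i=1,2. \tag{4.1}
$$
The functions $0\le f\le1$ that satisfy (4.1) in place of $\mathbf 1_E$ form a convex weak\*-compact set containing $1/2$. Let $f$ be an extreme point. Suppose that $D=\{\kappa\le f\le1-\kappa,\ p\ge\kappa\}$ has positive measure for some $\kappa>0$.

Translation in $v=(v_1,v_2)$ is continuous in $L^1$. So, for small $a>0$, there is a set $D'$ of positive measure whose four translates $D'+a\iota$, with $\iota\in\{0,1\}^2$, all lie in $D$. Shrinking $D'$, we may assume that its $v$-projection has diameter less than $a$, so that the translates are disjoint. The function
$$
\varphi=\sum_\iota(-1)^{\iota_1+\iota_2}\mathbf 1_{D'+a\iota}
$$
integrates to zero in $v_1$ and in $v_2$ separately. Hence both functions $f\pm\kappa^2\varphi/p$ belong to our convex set, contradicting extremality. So $f$ is an indicator on $\{p>0\}$, which proves (4.1).

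Apply the claim to $p=d\nu/dP$, then to $p\mathbf 1_E$ and $p\mathbf 1_{E^c}$, and so on. Each cell $E'$ of the $n$th resulting partition satisfies $\nu(E'\cap F)=2^{-n}\nu(F)$ for $F\in\mathcal A_1\cup\mathcal A_2$. Let the binary digits of $V$ record the successive cells. ∎

The following lemma is the central step. It shows that the correlations of a payoff with all the likelihood ratios can be reproduced by looking at the path through just one element of $\mathcal H$.

**Lemma 4.3.** *Let $\pi$ be a probability measure on $Z\triangleq W\times[0,1]$ whose first marginal $\nu$ is proportional to $pP$, with $p$ as in Lemma 4.1(a). Let $g\colon Z\to\mathbb R$ be bounded and Borel. There is a Borel map $\Phi\colon W\to Z$ that carries $\nu$ to $\pi$ and satisfies*
$$
\int L_{\theta,s}(w)\,g(\Phi(w))\,\nu(dw)=\int L_{\theta,s}(w)\,g(w,u)\,\pi(dw,du)\quad\text{for all }\theta\in[0,s]. \tag{4.2}
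$$

*Proof.* Subtracting a constant, assume $\int g\,d\pi=0$. If $g=0$ $\pi$-a.e., any map carrying the atomless measure $\nu$ to $\pi$ will do. Assume otherwise.

For a coupling $\gamma(dw,dz)$ of $\nu$ and $\pi$, define $m_\gamma\in\mathcal H$ by
$$
\langle m_\gamma,\ell\rangle=\int\ell(w)g(z)\,\gamma(dw,dz),\qquad\ell\in\mathcal H.
$$
This is possible because $\nu\le P/(1-\eta)$. The set $\mathcal K$ of all $m_\gamma$ is bounded and convex.

It is also closed. The couplings form a compact set under weak convergence. On this set each integral above is continuous in $\gamma$, as one sees by approximating $\ell$ in $L^2(\nu)$ and $g$ in $L^2(\pi)$ by bounded continuous functions. So $\mathcal K$ is weakly compact.

Next, $\mathcal K$ contains a ball about zero. Given $\ell$, put $a=\int\ell\,d\nu$, and let $\chi$ be $\operatorname{sgn}(\ell-a)$ minus its $\nu$-mean. The measure with density
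$$
1+\frac{\chi(w)g(z)}{2\sup|g|}
$$
relative to $\nu\otimes\pi$ is a coupling $\gamma$. By Lemma 4.1(a),
$$
\langle m_\gamma,\ell\rangle=\frac{\int g^2d\pi}{2\sup|g|}\int|\ell-a|\,d\nu\ge c\,\|\ell\|,
$$
with $c>0$ independent of $\ell$. By the separation theorem, $\mathcal K$ contains the ball of radius $c$.

Let $\gamma_0$ be the law of $(w,(w,u))$ under $\pi$. Following the ray from zero through $m_{\gamma_0}$, we may write
$$
m_{\gamma_0}=\alpha\,m_{\gamma_1},\qquad\alpha\in[0,1],\quad m_{\gamma_1}\in\partial\mathcal K.
$$
Since $\mathcal K$ has nonempty interior, it has a supporting hyperplane at $m_{\gamma_1}$. That is, for some nonzero $\ell_*\in\mathcal H$, the coupling $\gamma_1$ maximizes $\int\ell_*(w)g(z)\,d\gamma$.

Every coupling of the laws of $\ell_*$ and $g$ lifts to a coupling of $\nu$ and $\pi$. So (F4) and Lemma 4.1(b) give a function $\phi$ with
$$
g(z)=\phi(\ell_*(w))\qquad\gamma_1\text{-a.s.}
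$$

Let $\kappa_a$ be the $\gamma_1$-conditional law of $z$ given $\ell_*(w)=a$. By (F5), choose $f$ so that $f(a,\cdot)$ carries Lebesgue measure to $\alpha\kappa_a+(1-\alpha)\pi$. Take $V$ from Lemma 4.2, applied to $\ell_*$, and set $\Phi=f(\ell_*,V)$.

Under $\nu$, the law of $\Phi$ is $\pi$. Moreover, $\mathbb E_\nu[g(\Phi)\mid\ell_*,\mathcal E_r]=\alpha\phi(\ell_*)$ for each $r$. Therefore
$$
\int\mathcal E_r\,g(\Phi)\,d\nu=\alpha\langle m_{\gamma_1},\mathcal E_r-1\rangle=\langle m_{\gamma_0},\mathcal E_r-1\rangle=\int\mathcal E_r\,g\,d\pi,
$$
which is (4.2). ∎

We can now remove the randomization outside an event of small probability, while keeping all the means exact. Let $y^s\triangleq(X_{s+t}-X_s)_{t\ge0}$.

**Lemma 4.4.** *Let $\overline{\mathbb P}_\infty(\bar\tau=0)=0$ and $\delta>0$. For every sufficiently small $s>0$ there are a randomized procedure $\bar\tau'$ and a nonrandomized procedure $\sigma$ such that:*

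*(i) $(\bar\tau',y^s)$ and $(\bar\tau,y^s)$ have the same law for $\theta\in[s,\infty]$;*

*(ii) for every $\theta$, each of the laws of $\bar\tau'$ and $\bar\tau$ is at most $e^\delta$ times the other;*

*(iii) $\overline{\mathbb E}_\theta\bar\tau'=\overline{\mathbb E}_\theta\bar\tau$ for every $\theta$;*

*(iv) $\overline{\mathbb P}_\infty(\bar\tau'\ne\sigma)\le\delta$.*

*Proof.* Write $\bar\tau=R(z,y^s)$, where $z=(w,u)\in Z$ and $w$ is the path up to $s$. Let $\overline P$ be the product of $P$ and Lebesgue measure. Under $\overline{\mathbb P}_\theta$, the variables $z$ and $y^s$ are independent. Their laws are $\overline P$ and $\mathbb P_{\theta-s}$ if $\theta\ge s$, and $L_{\theta,s}\overline P$ and $\mathbb P_0$ if $\theta<s$.

Put $g_0(z)=\int R(z,y)\,\mathbb P_0(dy)$. Let $g=g_0$ where $g_0$ is finite, and $g=0$ elsewhere. Consider the Borel subset of $Z$
$$
\Gamma=\Big\{\bar\tau\ge s,\ \ \sup_{\theta\le s}|\log L_{\theta,s}|\le\delta/2,\ \ g\le N\Big\}.
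$$
For every sufficiently small $s$, we can choose $N$ so that $\overline P(\Gamma)\ge1-\min(\delta,\eta)$. Apply Lemma 4.3 to $\pi=\overline P(\,\cdot\mid\Gamma)$ and $g\mathbf 1_\Gamma$. After a change on a $\nu$-null set, $\Phi$ takes all its values in $\Gamma$.

Let $\Psi(w,u)=\Phi(w)$ on $\Gamma$, and let $\Psi$ be the identity elsewhere. Then $\Psi$ preserves both $\overline P$ and $\Gamma$. Define
$$
\bar\tau'=R(\Psi(z),y^s),\qquad\sigma=R(\Phi(w),y^s).
$$
The maps $\Phi$ and $\Psi$ use only information available at time $s$. Also $\sigma\ge s$ and $\bar\tau'\wedge s=\bar\tau\wedge s$. So $\sigma$ is a procedure and $\bar\tau'$ is a randomized procedure. They agree on $\Gamma$, which gives (iv).

Invariance of $\overline P$ gives (i), and with it (ii) and (iii) for $\theta\ge s$. Let $\theta<s$, and let $F\subset[0,\infty]$ be Borel. The contributions of $\Gamma^c$ to $\overline{\mathbb P}_\theta(\bar\tau\in F)$ and $\overline{\mathbb P}_\theta(\bar\tau'\in F)$ coincide. Both contributions of $\Gamma$ are within a factor $e^{\delta/2}$ of
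$$
\int_\Gamma\mathbb P_0\big(R(z,\cdot)\in F\big)\,\overline P(dz).
$$
This proves (ii). If $\overline P(g_0=\infty)>0$, both means in (iii) are infinite. Otherwise (iii) follows from (4.2). ∎

It remains to iterate. A martingale argument shows that the iterates converge to a function of the path.

*Proof of Theorem 1.2.* Put $\bar\tau_0=\bar\tau$ and $\delta_n=2^{-n}\varepsilon$. Obtain $\bar\tau_n$ and $\sigma_n$ from $\bar\tau_{n-1}$ by Lemma 4.4, with parameters $\delta_n$ and $s_n$, where $\varepsilon>s_1>s_2>\cdots$. By (i), the hypothesis of the lemma persists.

The σ-fields $\mathcal G_s=\sigma(y^s)$ increase to $\mathcal F_\infty$ as $s\downarrow0$. Having constructed $\sigma_n$, we may therefore take $s_{n+1}$ so small that
$$
\mathbb E_\infty\big|\mathbb E_\infty[e^{-\sigma_n}\mid\mathcal G_{s_{n+1}}]-e^{-\sigma_n}\big|\le\delta_n. \tag{4.3}
$$
Let $H_n=\overline{\mathbb E}_\infty[e^{-\bar\tau_n}\mid\mathcal G_{s_{n+1}}]$. By (i),
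$$
H_n=\overline{\mathbb E}_\infty[e^{-\bar\tau_{n+1}}\mid\mathcal G_{s_{n+1}}]=\mathbb E_\infty[H_{n+1}\mid\mathcal G_{s_{n+1}}].
$$
So $(H_n)$ is a bounded martingale and converges almost surely. By (iv) and (4.3), $\mathbb E_\infty|H_n-e^{-\sigma_n}|\le2\delta_n$, which is summable. Hence $\sigma_n$ converges $\mathbb P_\infty$-a.s. in $[0,\infty]$ to the nonrandomized procedure $\tau\triangleq\liminf\sigma_n$.

By (iv) and the Borel–Cantelli lemma, $\bar\tau_n\to\tau$ $\overline{\mathbb P}_\infty$-a.s. For each finite $t$, the event $\{\bar\tau_n\wedge t\to\tau\wedge t\}$ lies in $\mathcal F_t\otimes\mathcal B[0,1]$. So $\bar\tau_n\to\tau$ almost surely under every $\overline{\mathbb P}_\theta$.

Assertions (a) and (b) follow from (i) and (ii) by passing to the limit against nonnegative continuous functions on $[0,\infty]$. If $\overline{\mathbb E}_\theta\bar\tau<\infty$, the $\bar\tau_n$ are uniformly integrable, because their laws are at most $e^\varepsilon$ times that of $\bar\tau$. Then (iii) gives $\mathbb E_\theta\tau=\overline{\mathbb E}_\theta\bar\tau$. If $\overline{\mathbb E}_\theta\bar\tau=\infty$, the same equality follows from (b). Formula (2.1) completes the proof of (c). ∎

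For the corollary we need an optimal randomized procedure. The argument, compactness together with a geometric tail bound, is the continuous-time counterpart of the one in [20, Section 4.3].

*Proof of Corollary 1.3.* The constant procedure $T$ has finite risk. So we may take a minimizing sequence $\bar\tau_n$ with ARL $T$ and $\overline C(\bar\tau_n)\le c$ for some finite $c>0$. The Markov and Cauchy–Schwarz inequalities give
$$
\tfrac12\le\overline{\mathbb P}_\theta(\bar\tau_n<\theta+2c\mid\bar\tau_n\ge\theta)\le e^{\mu^2c}\,\overline{\mathbb P}_\infty(\bar\tau_n<\theta+2c\mid\bar\tau_n\ge\theta)^{1/2}.
$$
The false alarm times thus have uniformly geometric tails.

Let $\bar\tau$ be a subsequential limit as in (F3). Taking $Z=L_{\theta,t}$ and $f$ supported in $[0,t]$ shows that the laws converge weakly for every $\theta$. By the tail bound, $\bar\tau$ has ARL $T$. By the portmanteau theorem,
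$$
\overline{\mathbb E}_\theta(\bar\tau-\theta)^+\le\overline C(T)\limsup_n\overline{\mathbb P}_\infty(\bar\tau_n\ge\theta)\le\overline C(T)\,\overline{\mathbb P}_\infty(\bar\tau\ge\theta).
$$
So $\bar\tau$ is optimal.

We next remove a possible atom at zero. By Blumenthal's law, $\{\bar\tau=0\}$ depends, up to a null set, on $u$ alone. Drawing $u$ from its complement gives an almost surely positive $\bar\tau'$ with finite ARL at least $T$ and with the same delays for $\theta>0$. By Fatou's lemma,
$$
\overline{\mathbb E}_0\bar\tau'=\int_0^\infty\overline{\mathbb E}_\infty\big[L_{0,t}\mathbf 1_{\{\bar\tau'\ge t\}}\big]dt\le\liminf_{\theta\downarrow0}\overline{\mathbb E}_\theta(\bar\tau'-\theta)^+\le\overline C(T).
$$
If the ARL of $\bar\tau'$ exceeds $T$, take its minimum with an independent exponential time whose rate restores the ARL to $T$. This increases no conditional delay. Theorem 1.2 now gives a nonrandomized procedure with ARL $T$ and risk $\overline C(T)$. ∎

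## 5. Proof of the impossibility results

*Proof of Theorem 1.4(a).* Suppose $\tau$ is such a procedure, and fix $t>0$. Write $Q_A(\cdot)$ for the distribution function of $Q_A$. By (2.2), $\overline{\mathbb P}^b(\bar\tau_A^*>t)=\mathbb E^bQ_A(M_t)$. So the bounded $\mathcal F_{t+1}$-measurable variable $\mathbf 1_{\{\tau>t\}}-Q_A(M_t)$ has mean zero under every $\mathbb P^b$. By (F2) it vanishes almost surely. But $0<M_t<A$ with positive probability, and on that event $0<Q_A(M_t)<1$. This is a contradiction. ∎

For part (b) we use alarm times that record the entire observed path in their digits.

*Proof of Theorem 1.4(b).* Let $(r_n,c_n)$ run through all rational pairs with $r_n\ge0$, each pair occurring infinitely often. For $i=1,2$, define
$$
\sigma_0^i=i,\qquad\sigma_n^i=\sigma_{n-1}^i+4^{-n}\mathbf 1\big\{X_{r_n\wedge\sigma_{n-1}^i}>c_n\big\},\qquad\sigma^i=\lim_n\sigma_n^i.
$$
Each $\sigma^i$ is a procedure with values in $[i,i+1/3]$. Its base-4 digits are the indicators above. They tell whether $X_r>c$ for all rational $c$ and all rational $r<\sigma^i$. Hence the path stopped at $\sigma^i$ is a Borel function of $\sigma^i$.

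Let $\bar\tau$ be $\sigma^1$ or $\sigma^2$ according to a fair coin. The two ranges are disjoint, so $L_{\theta,\bar\tau}=f_\theta(\bar\tau)$ for Borel functions $f_\theta$.

Suppose a nonrandomized $\tau$ has the same distribution as $\bar\tau$ for every $\theta$. The density of its $\mathbb P_\theta$-law relative to its $\mathbb P_\infty$-law is then $f_\theta$, that is,
$$
\mathbb E_\infty[L_{\theta,\tau}\mid\tau]=f_\theta(\tau).
$$
By optional stopping and the equality of the false alarm distributions,
$$
\mathbb E_\infty\log L_{\theta,\tau}=-\frac{\mu^2}2\,\mathbb E_\infty(\tau-\theta)^+=\overline{\mathbb E}_\infty\log L_{\theta,\bar\tau}=\mathbb E_\infty\log f_\theta(\tau).
$$
So equality holds in the conditional Jensen inequality, and $L_{\theta,\tau}=f_\theta(\tau)$ almost surely.

Since $Y_{\theta\wedge\tau}=\log(L_{0,\tau}/L_{\theta,\tau})$, the variable $\tau$ and the $L_{\theta,\tau}$ with rational $\theta$ determine the stopped path. Consequently $(\tau,X_{\cdot\wedge\tau})$ and $(\bar\tau,X_{\cdot\wedge\bar\tau})$ have the same law when $\theta=\infty$. By the strong Markov property, so do $(\tau,X)$ and $(\bar\tau,X)$. This is impossible: $\tau$ is a function of $X$, while, given $X$, the variable $\bar\tau$ takes two distinct values with probability $1/2$ each. ∎

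We close with two remarks on scope. First, Theorem 1.1 depends on continuous observation. With sampled Gaussian data, the conditional probability that the SRP procedure stops at the first observation lies strictly between 0 and 1 on an interval. Completeness of the normal location family then rules out a nonrandomized procedure with the same distribution for all drifts. Second, Theorems 1.2 and 1.4(b) show that the first moment of the delay can always be matched at every change-point, while all moments together cannot. We have not determined whether any prescribed finite number of moments can be matched.
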